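# Noise2Same in Three Lines: A Short Proof of the Self-Supervised Denoising Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Noise2Same* theorem of Xie, Wang and Ji bounds the supervised loss of an arbitrary denoiser by two terms computable from noisy images alone. The existing proofs known to us pass through pixelwise covariances and a chain of variance estimates. In this work, we prove the full theorem with one orthogonality relation and one application of the Cauchy–Schwarz inequality. The proof needs no conditional covariances, no conditional variances and no Jensen step. The same three lines give the companion bound with a known noise level, cover signal-dependent noise, and determine the cases of equality.

## 1 Introduction

Self-supervised denoising replaces the loss against a clean image by a loss that involves only the noisy image. Its guarantees are of two kinds. In the first, the denoiser may not see the pixels it predicts, and the two losses differ by a constant [1]. In the second, the denoiser is unrestricted, and a penalty accounts for its use of those pixels. The basic result of the second kind is Theorem 1 of Xie, Wang and Ji [6], the *Noise2Same* bound.

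The proof in [6] conditions on the clean image and treats each pixel separately. It must then reassemble the resulting products of conditional standard deviations into a mean squared error. Later variants for graphs [7] and for downsampled images [4] follow the same route.

In this work, we show that this splitting and reassembly can be omitted. We put the average over images and the average over masked pixels into a single inner product. The penalty is then a norm, and the theorem becomes the Cauchy–Schwarz inequality for that norm, averaged over masks. The idea of subtracting the masked output remains that of [6]. Our contribution is the shorter argument around it.

## 2 Background and Related Studies

**Self-Supervised Denoising with Masks.** Let the noisy image $x$ and the clean image $y$ be random vectors in $\mathbb R^m$, and let $n=x-y$. The hypotheses in [6] are given in words, and we make them precise as follows.

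**Definition 1.**

- The noise is **zero-mean and i.i.d.** if $n_1,\dots,n_m$ have a common distribution and, given $y$, are independent with mean zero. We write $\sigma^2=\mathbb E n_j^2$.
- The image $x$ is **normalized** if $\sum_j\operatorname{Var}(x_j)\le m$.
- A nonempty random set $J\subseteq\{1,\dots,m\}$ is **uniformly sampled** if it is independent of $(x,y)$ and, given its size, contains each index with probability $|J|/m$.
- The **masked image** $x_{J^c}$ is $x$ with its entries on $J$ overwritten. The new values may depend on the unmasked entries and on randomness independent of $(x,y,J)$.

The first condition includes zero-mean i.i.d. noise independent of $y$. The second holds if $\operatorname{Var}(x_j)=1$ for all $j$, which is the form used in [6], and also if $\mathbb E\|x\|^2=m$. As in [6], the noise condition refers to the images after normalization, and the mask may not copy the hidden values; see Equation (14) there.

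We write $\mathbb E_J$ for the average over $J$, and $\mathbb E$ for the expectation over everything else with $J$ fixed. Denoisers are assumed measurable.

**Bounds on the Supervised Loss.** Expanding a square relates the two losses through the cross term $\mathbb E\langle f(x)-y,n\rangle$, known in statistics as a covariance penalty [2]. Batson and Royer [1] show that this term vanishes for denoisers that are blind to the pixels they predict. The orthogonality relation we use is theirs, and we reprove it in one sentence.

Xie, Wang and Ji [6] bound the cross term for general $f$ by comparing $f(x)$ with $f(x_{J^c})$. *LaGraph* [7] adapts their argument to node features of bounded variance. Jang et al. [4] adapt it to a blind-spot network applied to a downsampled image. Hu et al. [3, Equation (8)] apply the unconditional Cauchy–Schwarz inequality to a cross term when discussing weak-noise training. They subtract no masked output there, so that estimate still contains the unobservable supervised error. *Noise2Info* [5] estimates the noise level from noisy images. We have not examined its proofs, and our comparison does not include it.

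## 3 Analysis of the Covariance Argument

In this section, we identify the steps to be removed. Nothing here is used in our proof.

### 3.1 Pixelwise Estimates: Where Does the Length Come From?

Fix $J$, put $d=f(x)-f(x_{J^c})$, and let $\operatorname{avg}$ denote the mean over $j\in J$. After converting the cross term into conditional covariances, the proof in [6] runs

$$
\begin{aligned}
\operatorname{avg}\,\mathbb E\operatorname{Cov}(d_j,x_j\mid y)
&\le \operatorname{avg}\,\mathbb E\sqrt{\operatorname{Var}(d_j\mid y)\operatorname{Var}(x_j\mid y)}\\
&\le \Big(\operatorname{avg}\,\mathbb E\big[\operatorname{Var}(d_j\mid y)\operatorname{Var}(x_j\mid y)\big]\Big)^{1/2}\\
&\le \big(\operatorname{avg}\,\mathbb E d_j^2\big)^{1/2}.
\end{aligned}\tag{1}
$$

The first step creates one square root for each $j$ and each value of $y$. Jensen's inequality then collects these roots. The last step uses two further estimates, $\operatorname{Var}(d_j\mid y)\le\mathbb E[d_j^2\mid y]$ and $\operatorname{Var}(x_j\mid y)\le\operatorname{Var}(x_j)=1$.

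### 3.2 Signal-Dependent Noise: Does the Chain Still Hold?

The estimate $\operatorname{Var}(x_j\mid y)\le\operatorname{Var}(x_j)$ is correct when the noise is independent of $y$, which is a natural reading of [6]. Otherwise it can fail.

Take $m=1$ and $x$ uniform on $\{\pm\frac15,\pm\frac75\}$. Let $y=x$ if $|x|=\frac15$, and $y=0$ otherwise. Then $\mathbb E[x\mid y]=y$ and $\operatorname{Var}(x)=1$, but $\operatorname{Var}(x\mid y=0)=\frac{49}{25}$. With $f(x)=x$ and masking by zero, the last step of (1) would read $49/(25\sqrt2)\le1$, which is false. Our proof avoids this step and covers the example.

## 4 The Proposed Proof

### 4.1 The Upper Bound without Conditional Covariances

We first state the main theorem of [6].

**Theorem 1.** *Let $x$ be normalized, let the noise be zero-mean and i.i.d., and let $J$ be uniformly sampled. Then every $f:\mathbb R^m\to\mathbb R^m$ satisfies*

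$$
\mathbb E\|f(x)-y\|^2+\mathbb E\|x-y\|^2
\le \mathbb E\|f(x)-x\|^2
+2m\,\mathbb E_J\sqrt{\frac{\mathbb E\|f(x)_J-f(x_{J^c})_J\|^2}{|J|}}.
\tag{2}
$$

Appendix A contains the complete proof. It works with the inner product

$$
\langle u,v\rangle_J=\frac1{|J|}\,\mathbb E\sum_{j\in J}u_jv_j,
\qquad \|u\|_J^2=\langle u,u\rangle_J,
\tag{3}
$$

on square-integrable random vectors restricted to $J$. The square root in (2) is exactly $\|f(x)-f(x_{J^c})\|_J$. The noise has length $\sigma\le1$ and is orthogonal to $f(x_{J^c})-y$. Hence the masked output can replace the unknown $y$ in the cross term, and Cauchy–Schwarz produces the penalty directly.

### 4.2 Analysis of the Constant and the Equality Case

Normalization serves only to give $\sigma\le1$. If we keep $\sigma$, the proof contains a single inequality, so we can also read off when it is tight.

**Theorem 2.** *Let the noise be zero-mean and i.i.d. with $0<\sigma<\infty$, and let $J$ be uniformly sampled. Without any normalization, (2) holds with $2m\sigma$ in place of $2m$. If its right side is finite, equality holds exactly when, for each $J$ of positive probability, there is a constant $t_J\ge0$ such that*

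$$
f(x)_J-f(x_{J^c})_J=t_J\,n_J\quad\text{almost surely.}
$$

The proof is in Appendix B. For Gaussian noise, the inequality is Theorem 2 of [6].

The constant in Theorem 1 cannot be lowered. Take $y=0$, standard Gaussian $x$, masking by zero, and $f(x)=tx$ with $t>0$. The left side of (2) is $m(t^2+1)$ and the right side is $m(t-1)^2+2mt$, so they are equal.

## 5 Comparisons with Existing Proofs

Table 1 compares the ingredients of the two arguments. The proof in [7] likewise combines Cauchy–Schwarz, Jensen and a variance bound. Our proof uses two inequalities in place of four and adds no auxiliary lemma.

**Table 1.** Steps in the proofs of the bound.

| Step | Covariance argument [4, 6] | This work |
|---|---|---|
| Expand the square, subtract the masked output, average over $J$ | used | used |
| Rewrite the cross term as conditional covariances | used | not needed |
| Cauchy–Schwarz, for fixed $J$ | for each $j$ and $y$ | once |
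| Collect square roots by Jensen's inequality | used | not needed |
| Bound a conditional variance by a second moment | used | not needed |
| Bound the noise variance by 1 | for almost every $y$ | on average only |

The proof also applies beyond the stated hypotheses. If $\operatorname{Var}(x_j)\le1$ for each $j$, then $\mathbb E n_j^2\le1$, and so $\|n\|_J\le1$, even when the $n_j$ have different distributions. The same lines, with $\|n\|_J$ in place of $\sigma$, then prove (2). This includes rescaled Poisson noise.

## 6 Conclusion and Future Work

We proved the *Noise2Same* bound, with its original and optimal constant, from one orthogonality relation and the Cauchy–Schwarz inequality. Independence across pixels enters only through $\langle f(x_{J^c})-y,n\rangle_J=0$. Estimating this one quantity from data would extend the bound to spatially correlated noise.

## Broader Impact

This note changes no algorithm. It makes the guarantee behind an existing loss easier to check and shows that it applies to signal-dependent noise, which is common in microscopy.

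## References

[1] J. Batson and L. Royer. Noise2Self: Blind denoising by self-supervision. *ICML*, 2019.

[2] B. Efron. The estimation of prediction error: Covariance penalties and cross-validation. *Journal of the American Statistical Association*, 99:619–632, 2004.

[3] J. Hu, B. Xia, J. Liu, J. Liu and W. Yang. LoTA-N2N: Local trace adaptation for zero-shot self-supervised image denoising. arXiv:2607.24135, 2026.

[4] Y. I. Jang, K. Lee, G. Y. Park, S. Kim and N. I. Cho. Self-supervised image denoising with downsampled invariance loss and conditional blind-spot network. *ICCV*, 2023. arXiv:2304.09507.

[5] J. Wang, S. Di, L. Chen and C. W. W. Ng. Noise2Info: Noisy image to information of noise for self-supervised image denoising. *ICCV*, 2023.

[6] Y. Xie, Z. Wang and S. Ji. Noise2Same: Optimizing a self-supervised bound for image denoising. *NeurIPS*, 2020. arXiv:2010.11971.

[7] Y. Xie, Z. Xu and S. Ji. Self-supervised representation learning via latent graph prediction. *ICML*, 2022. arXiv:2202.08333.

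## Appendix A. Proof of Theorem 1

*Proof.* Since $\mathbb E[x\mid y]=y$, we have $\operatorname{Var}(x_j)=\operatorname{Var}(y_j)+\sigma^2$, so normalization gives $\sigma\le1$.

Fix $J$ of positive probability, and write $a=f(x)$ and $b=f(x_{J^c})$. We may assume that the right side of (2) is finite. Then $a-x$, $a-b$ and $n$ are square-integrable on $J$, and hence so are $a-y$ and $b-y$. In the inner product (3),

$$
\begin{align}
\|a-y\|_J^2+\|n\|_J^2-\|a-x\|_J^2
&=2\langle a-y,\,n\rangle_J \tag{4}\\
&=2\langle a-b,\,n\rangle_J \tag{5}\\
&\le 2\sigma\,\|a-b\|_J. \tag{6}
\end{align}
$$

Equation (4) expands the square of $a-x=(a-y)-n$. Equation (5) holds because, given $y$, the vector $n_J$ has mean zero and is independent of $b-y$. Inequality (6) is Cauchy–Schwarz, with $\|n\|_J=\sigma$.

Uniform sampling gives $\mathbb E_J[\mathbf 1_{j\in J}/|J|]=1/m$. Thus $m\,\mathbb E_J\|u\|_J^2=\mathbb E\|u\|^2$ for each of $u=a-y,\ n,\ a-x$, none of which depends on $J$. Applying $m\,\mathbb E_J$ to (4)–(6) and using $\sigma\le1$ yields (2). ∎

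## Appendix B. Proof of Theorem 2

*Proof.* We may again assume that the right side is finite. Lines (4)–(6) require only $\sigma<\infty$, and applying $m\,\mathbb E_J$ gives the bound with coefficient $2m\sigma$.

The gap in this bound is $m$ times the average of the nonnegative gaps in (6). It therefore vanishes exactly when (6) is an equality for every $J$ of positive probability. Since $\|n\|_J=\sigma>0$, the equality case of Cauchy–Schwarz says that this happens exactly when $(a-b)_J$ is almost surely a nonnegative constant multiple of $n_J$. ∎
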